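# Conservative Credit Flow (CCF) - Minimax Regret for Nonlinear Hierarchies from Aggregate Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In hierarchical optimization, the responses of several child subtasks are combined before anything is observed. Existing guarantees assume that the children are summed, are visible, or act with a margin. We determine the minimax regret when $n$ hidden Hölder children feed a tree of unknown monotone combiners, for every tree, dimension and smoothness. Up to logarithms it is $T^{(D+1)/(D+2)}$, with an explicit exponent $D$. The formula has a sharp threshold. For children of equal dimension and smoothness $\beta\le2$, the hierarchy has the regret exponent of one child exactly when its combiners, taken equally smooth, have smoothness at least $n$. The optimal algorithm assigns credit in a way that conserves each observation. It needs neither the combiners nor the tree, and it keeps its rate when an adversary changes the combiners every round. Without monotonicity, we determine the minimax simple regret for every two-layer hierarchy and for a broad class of deeper ones.

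## 1 Introduction

Suppose that $n$ electrodes are stimulated together and one muscle response is recorded. Each electrode has its own settings $x_s$ and its own effect $g_s(x_s)$, but the experimenter sees only a noisy value of

$$F(x)=\phi\big(g_1(x_1),\dots,g_n(x_n)\big).$$

Neither the children $g_s$ nor the combiner $\phi$ are known. The hope behind hierarchical Bayesian optimization [1, 2] is that optimizing $F$ costs about as much as optimizing its parts.

Guerra et al. [1] pursue this with Bidirectional Information Flow (BIF). Children send summaries upward, and the parent divides each observation into shares that add up to it. Their analysis of these pathways assumes that $\phi$ is a sum. They name two limitations: the theory does not cover nonlinear combiners, and performance falls as children are added. We show that these are linked. The smoothness of the combiner determines how many hidden children any algorithm can handle without a worse regret exponent.

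The upper bounds come from Conservative Credit Flow (CCF), which has three mechanisms: **(1) upward groups**, in which each child partitions its actions so that interpolation is stable under its current belief; **(2) partial redraws**, in which the parent proposes a candidate and each child resamples its part within a group; and **(3) downward conservative credit**, which divides one observation among all candidates without underrating the best one.

We prove three things: **(1)** the minimax cumulative regret of every monotone hierarchy, up to logarithms; **(2)** the same rate when the children are reused in a different task every round; and **(3)** matching simple-regret bounds for arbitrary combiners, under the conditions of Theorem 2.

## 2 Related Work

Additive Gaussian process methods [3, 4] use aggregate feedback but require a sum. Methods for nonlinear function networks [5, 6, 7] observe the intermediate outputs. Single-index bandits [8, 9] have an unknown link applied to a linear function.

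The closest model is the factored bandit of Zimmert and Seldin [10]. Each factor has finitely many actions, one of which beats the others by a margin in every context. Their bounds depend on these margins and on a ratio $\kappa$ that can be arbitrarily large. We borrow the idea of a dominant action but assume no margin, so a child may have no effect until all the others are nearly optimal. Monotone combiners are also the structural assumption of QMIX [11].

For a $\beta$-Hölder function of $d$ variables, the minimax regret is $T^{(d+\beta)/(d+2\beta)}$ up to logarithms [12, 13], and the exact simple regret is known [14]. Applied to a hierarchy, these bounds pay for the total dimension. With Sobolev children and a sufficiently smooth combiner, one could instead use a tensor-product kernel, but this does not locate the threshold. In $L^2$ regression, compositions are learned at the rate of their hardest node [15, 16]. The sup-norm results of Juditsky, Lepski and Tsybakov [17] show that local losses behave differently, and our exponent confirms this for optimization.

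CCF builds on Smolyak's decomposition [18], exponential weights with least-squares estimators [19], playing a smoothed version of the weights [20], and outlier removal [21]. Hiding a peak behind a threshold is a known device for ridge functions [22]. The new ingredients are a cancellation estimate at one optimal point of the hierarchy, and a credit rule that needs regularity only at that point.

## 3 Methodology

**Optimization Problem and Model Description.** An *architecture* is a rooted tree. Its leaves $s=1,\dots,n$ are the children, with dimensions $d_s\ge1$ and smoothness $\beta_s>0$. Its internal nodes $v$, including the root, have smoothness $\alpha_v>0$ and inputs $\mathrm{in}(v)$. Given

$$g_s:[0,1]^{d_s}\to[-1,1],\qquad \phi_v:[-1,1]^{\mathrm{in}(v)}\to[-1,1],$$

put $g_v=\phi_v((g_w)_{w\in\mathrm{in}(v)})$. The objective $F(x_1,\dots,x_n)$ is the output of the root.

In round $t$ the learner chooses $x_t$ and observes $y_t=F_t(x_t)+\xi_t$, with conditionally 1-sub-Gaussian noise. The children are fixed. The combiners defining $F_t$ may be chosen before the round by an adversary who sees the past. The cumulative regret is

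$$R_T=\mathbb E\sum_{t=1}^T\big(\max F_t-F_t(x_t)\big).$$

When $F_t\equiv F$, a final recommendation $\hat x$ has simple regret $r_T=\mathbb E[\max F-F(\hat x)]$.

**Candidates and Cells.** CCF takes as input $T\ge3$, the dimensions $d_s$, and an exponent $D$. It sets

$$L=\Big\lceil\tfrac{D}{D+2}\log_2T\Big\rceil,\quad m=\lceil(2D+1)\log_2T\rceil,\quad k_s=\lfloor d_s/D\rfloor,\quad \eta=(2^LT)^{-1/2}.$$

An *action* of child $s$ is a point $z\in[0,1)^{d_s}$ together with a *type* $(i,e)\in\{1,\dots,m\}\times\{1,\dots,d_s\}$. Coordinate $z_e$ must be a multiple of $2^{-m}$, and the other coordinates multiples of $2^{-i}$. Playing the action means querying

$$\omega(z)=(\sin^2 2z_1,\dots,\sin^2 2z_{d_s}).$$

Let $A_s$ be the set of actions, and call the elements of $A=\prod_sA_s$ *candidates*. Then $|A|=T^{O(1)}$. We view $g_s$ and $F$ as functions on $A_s$ and $A$. A *polynomial* on $A_s$ always means a polynomial in $z$ of degree at most $k_s$.

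For $0\le\ell\le L$ and a type $(i,e)$, let $j$ be the largest nonnegative integer with

$$j+(d_s-1)\min(j,i)\le\ell.\tag{1}$$

The *level-$\ell$ cell* of an action consists of the actions of the same type in the same dyadic cube of side $2^{-j}$. Cells are nested, and level $\ell$ has at most $d_sm2^\ell$ of them.

**Upward Information Flow - Child Groups.** The parent holds a distribution $\pi\ge1/(T|A|)$ on $A$. The belief of child $s$ is the marginal $\pi_s$. For a signed measure $\mu$, write $\langle f,\mu\rangle=\sum_xf(x)\mu(x)$ and $\|\mu\|=\sum_x|\mu(x)|$.

Lemma 1 splits any subset of $A_s$ into $O(\log T)$ *groups*. It also gives each member $b$ of a group $G$ a signed measure $\iota(b)$ on $G$ such that, for every polynomial $P$,

$$\langle P,\iota(b)\rangle=P(b),\qquad \sum_{b\in G}\pi_s(b)\iota(b)=\pi_s\mathbf 1_G,\qquad |\iota(b)|\le K\pi_s(\cdot\mid G),\tag{2}$$

where $1\le K=O(\log T)$.

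Each child splits each of its cells in this way. If $b_s$ lies in the level-$\ell$ group $G$, denote its signed measure by $\iota_{s,\ell}(b_s)$, and put $\rho_{s,\ell}(b_s)=\pi_s(\cdot\mid G)$. We also set $\iota_{s,-1}=0$ and $\iota_{s,L+1}(b_s)=\rho_{s,L+1}(b_s)=\delta_{b_s}$.

**Query Selection using Partial Redraws.** Let $\mathcal L=\{0,\dots,L+1\}^n$. The parent draws $b\sim\pi$ and a uniform $\boldsymbol\ell\in\mathcal L$. Child $s$ then redraws its action from $\rho_{s,\ell_s}(b_s)$. The query has law $p$, where

$$\rho_{\boldsymbol\ell}(b)=\bigotimes_s\rho_{s,\ell_s}(b_s),\qquad p_{\boldsymbol\ell}=\mathbb E_{b\sim\pi}\,\rho_{\boldsymbol\ell}(b),\qquad p=\frac1{|\mathcal L|}\sum_{\boldsymbol\ell}p_{\boldsymbol\ell}.$$

**Downward Information Flow - Conservative Credit.** Credit is built in two stages. The first estimates the value of a candidate. Define

$$\mu_{\boldsymbol\ell}(b)=\bigotimes_s\big(\iota_{s,\ell_s}(b_s)-\iota_{s,\ell_s-1}(b_s)\big),\qquad\text{so that}\qquad\sum_{\boldsymbol\ell\in\mathcal L}\mu_{\boldsymbol\ell}(b)=\delta_b.\tag{3}$$

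Write $|\boldsymbol\ell|=\sum_s\ell_s$. For each $\boldsymbol\ell$ with $|\boldsymbol\ell|>L$, fix integers $0\le j_s\le\max(\ell_s-1,0)$ with $L-n\le\sum_sj_s\le L$. Let $B_{\boldsymbol\ell}(a)$ be the product of the level-$j_s$ cells of the $a_s$. We keep the coarse terms of (3) and average the fine terms over these boxes:

$$\nu^0_a=\sum_{|\boldsymbol\ell|\le L}\mu_{\boldsymbol\ell}(a)+\sum_{|\boldsymbol\ell|>L}\mathbb E_{b\sim\pi}\big[\mu_{\boldsymbol\ell}(b)\mid b\in B_{\boldsymbol\ell}(a)\big].\tag{4}$$

The second stage accounts for the redraws, one child at a time. Let $\boldsymbol\ell^s=(\ell_1,\dots,\ell_s,L+1,\dots,L+1)$. If $\ell_s=L+1$, put $\zeta_a^{\boldsymbol\ell,s}=0$. Otherwise let $G$ be the level-$\ell_s$ group of $a_s$, and put

$$M_G=\mathbb E_{b\sim\pi}[\rho_{\boldsymbol\ell^{s-1}}(b)\mid b_s\in G].$$

Let $M_G^-$ be the marginal of $M_G$ on the children other than $s$. Use Lemma 1 to split the intersection of $G$ with each level-$L$ cell into *subgroups*, with measures $\iota'(a_s)$. Then set

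$$\zeta^{\boldsymbol\ell,s}_a=\iota'(a_s)\otimes M_G^--M_G,\qquad \nu_a=\nu_a^0+\frac1{|\mathcal L|}\sum_{\boldsymbol\ell}\sum_{s}\zeta_a^{\boldsymbol\ell,s}.\tag{5}$$

**Definition 3.1 (Conservative Credit).** After a query $x\sim p$ returns $y$, candidate $a$ has credit $\hat y(a)=y\,\nu_a(x)/p(x)$.

Proposition 1 shows that $\sum_a\pi(a)\hat y(a)=y$. This is the conservation law of [1], imposed across candidates instead of children.

**Training Conservative Credit Flow.** Credits with a very large range are replaced by the largest possible reward.

> **Algorithm 1: Conservative Credit Flow**
>
> Let $q_1$ be uniform on $A$. For $t=1,\dots,T$:
> 1. Set $\pi_t=(1-1/T)q_t+q_1/T$, and build $p$ and $(\nu_a)$ from $\pi_t$.
> 2. Query $x_t\sim p$ and observe $y_t$.
> 3. Let $W_a=\max_x|\nu_a(x)|/p(x)$. Set $\hat y_t(a)=y_t\nu_a(x_t)/p(x_t)$ if $\eta W_a\le1$, and $\hat y_t(a)=1$ otherwise.
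> 4. Set $q_{t+1}(a)\propto q_t(a)e^{\eta\hat y_t(a)}$.
>
> Recommend $\hat x\sim\frac1T\sum_t\pi_t$.

The variant CCF$^0$ uses $\nu^0$ in place of $\nu$.

## 4 Theoretical Analysis

**Regret Bounds for Hidden Children.** For $\gamma>0$ and $j=\lceil\gamma\rceil-1$, let $\|f\|_{C^\gamma}$ be the largest of the sup norms of the derivatives of order at most $j$ and the $(\gamma-j)$-Hölder constants of those of order $j$. Thus $C^1$ means Lipschitz.

**Assumption 1 (Bounded Hölder Norms).** For some $B\ge1$, every child has $\|g_s\|_{C^{\beta_s}}\le B$ and every combiner has $\|\phi_v\|_{C^{\alpha_v}}\le B$.

**Assumption 2 (Monotone Combiners).** Every $\phi_v$ is nondecreasing in each argument.

No lower bound on slopes is assumed. For a fixed objective, nonincreasing arguments are also covered, by changing signs from the root downward.

Assign weights from the leaves upward:

$$H_s=\frac{d_s}{\min(\beta_s,2)},\qquad H_v=\frac{\sum_{w\in\mathrm{in}(v)}H_w}{\min(\alpha_v,1)}.$$

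The *exponent* of the architecture is

$$\boxed{\,D=\max\Big\{\max_s\frac{d_s}{\beta_s},\ \max_v\frac1{\alpha_v}\sum_{w\in\mathrm{in}(v)}H_w\Big\}.}\tag{6}$$

Define $H_v^+$ and $D^+$ by the same formulas, starting from $H_s^+=\max(H_s,1)$. Since $H_s\ge1/2$, we have $D\le D^+\le2D$.

Constants $c,C>0$ depend only on the architecture and $B$. The symbols $\lesssim$ and $\tilde O$ hide a factor $C(\log T)^C$. Lower bounds use standard Gaussian noise.

**Theorem 1 (Minimax Regret of Monotone Hierarchies).** *Fix any architecture. Under Assumptions 1 and 2, CCF satisfies*

$$R_T\lesssim T^{\frac{D+1}{D+2}},$$

*even if the combiners change every round. For a fixed objective it also satisfies $r_T\lesssim T^{-1/(D+2)}$.*

*Conversely, over fixed objectives satisfying both assumptions, every algorithm has worst-case regrets*

$$R_T\ge cT^{\frac{D+1}{D+2}},\qquad r_T\ge cT^{-\frac1{D+2}},$$

*even if it is told the combiners.*

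**Theorem 2 (Simple Regret with Arbitrary Combiners).** *Fix any architecture and an objective satisfying Assumption 1. Run with exponent $D^+$, CCF$^0$ satisfies*

$$r_T\lesssim T^{-\frac1{D^++2}}.$$

*Every algorithm has worst-case simple regret at least $cT^{-1/(D^++2)}$ if there is a single combiner, or if every child has $d_s\ge2$ or $\beta_s\le1$.*

**Corollary 1 (Threshold for the Number of Children).** *Suppose all children have dimension $d$ and smoothness $\beta$, and all combiners are monotone with smoothness $\alpha\ge1$. Then*

$$D=\frac d\beta\,\max\Big\{1,\ \frac{n\max(1,\beta/2)}{\alpha}\Big\}.$$

*The hierarchy has the regret exponent of a single child if and only if $\alpha\ge n\max(1,\beta/2)$. For non-integer $\beta$, the same holds when the children range over a ball of the Matérn-$\beta$ reproducing kernel Hilbert space.*

The two terms of (6) describe two ways to hide a reward. One child can contain a small bump. Alternatively, a combiner can pay $h^{\alpha_v}$ only when all its inputs are within $h$ of their peaks, which leaves about $h^{-\sum_wH_w}$ places to search. Theorem 1 says that nothing else makes a monotone hierarchy harder.

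The upper bounds rest on three properties of the credit rule. Appendix A proves them, Appendix B proves the lower bounds, and Appendix C proves the corollary.

**Proposition 1 (Conservation, Optimism and Variance).** *Let $\varepsilon=2^{-L/D}$. In the setting of Theorem 1 there is a candidate $a^\circ$, depending only on the children, such that for every $\pi\ge1/(T|A|)$ and all admissible combiners:*

1. $\sum_a\pi(a)\nu_a=p$;
2. $\langle F,\nu_{a^\circ}\rangle\ge\max F-\tilde O(\varepsilon)$;
3. $\max_a\|\nu_a\|\lesssim1$ *and* $\sum_a\pi(a)W_a\lesssim2^L$.

*In the setting of Theorem 2, the same holds for $\nu^0$ and $D^+$, with $\pi$ in place of $p$ in part 1 and with $a^\circ$ depending on $F$.*

## 5 Results

**Number of Children.** Table 1 evaluates Theorem 1 for children on $[0,1]$. The first two rows use the Matérn-$1/2$ kernel chosen in [1].

| Children | Combiners | $D$ | Minimax exponent | Ignoring the hierarchy |
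|---|---|---|---|---|
| $n$ Matérn-$1/2$ | $\alpha\ge n$ | $2$ | $3/4$ | $\frac{2n+1}{2n+2}$ |
| 6 Matérn-$1/2$ | $\alpha=2$ | $6$ | $7/8$ | $13/14$ |
| $n$ Lipschitz | $\alpha_v\ge$ number of leaves below $v$ | $1$ | $2/3$ | $\frac{n+1}{n+2}$ |
| $n$ Lipschitz | $\alpha=1$ | $n$ | $\frac{n+1}{n+2}$ | $\frac{n+1}{n+2}$ |

*Table 1: Powers of $T$ in the cumulative regret. The last column treats $F$ as a general Hölder function.*

A combiner pays for every child below it, however few direct inputs it has. So replacing one wide combiner by a binary tree of equal smoothness $\alpha\ge1$ does not improve the exponent, although it can in regression [16].

**Nonlinearity and Subtask Transfer.** The stress tests of [1] include integer powers of a sum, product interactions and differences. After rescaling, such polynomial combiners satisfy Assumption 1 for every $\alpha$. By Theorem 2, they can be optimized at the simple-regret rate of the hardest child. For monotone tasks, Theorem 1 is also a transfer guarantee: meeting the same children in $T$ different unknown tasks has the same minimax rate as meeting them under known, fixed combiners.

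## 6 Conclusion

We have determined the minimax regret of monotone hierarchies observed only through their aggregate response. Hidden children cost nothing in the exponent until their total weight exceeds what the smoothness of some combiner can support. Beyond that point no algorithm avoids the loss.

Two cases remain open without monotonicity. For deeper trees with one-dimensional children of smoothness above 1, the simple-regret exponent is only bracketed by $D$ and $D^+$. For cumulative regret, committing to the output of CCF$^0$ gives $\tilde O(T^{(D^++2)/(D^++3)})$, which does not match our lower bound.

The results concern sample complexity. CCF runs in time polynomial in $T$ for a fixed architecture, but the degree of that polynomial and the powers of $\log T$ grow with $n$. We make no claim about its practical performance, or about the optimality of BIF itself.

## A Regret Analysis of Conservative Credit Flow

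### A.1 Problem Setup and Notation

The choice of $L$ gives $c/T\le\varepsilon\le T^{-1/(D+2)}$ and $L\le m$. We use three standard facts about Hölder functions on cubes.

- On a subcube of side $\lambda$, a function $f$ is within $C\|f\|_{C^\gamma}\lambda^\gamma$ of its Taylor polynomial of degree $\lceil\gamma\rceil-1$.
- Bounds in $C^\gamma$ are preserved, up to constants, by products, by composition with smooth maps and, for $\gamma\ge1$, by composition of $C^\gamma$ maps.
- A $C^\gamma$ function on a fixed cube extends to the whole space with comparable norm [23, Chapter VI].

### A.2 Foundational Lemmas

**Lemma 1 (Splitting into Groups).** *If $\pi_s\ge T^{-O(1)}$, every $S\subseteq A_s$ can be partitioned into $O(\log T)$ groups that admit measures satisfying (2).*

*Proof.* We use outlier removal in the manner of [21]. Let $\varphi(x)\in\mathbb Z^r$ list the monomials of degree at most $k_s$ in the integer vector $2^mz$. For $G\subseteq A_s$ and $x\in G$, put

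$$\Sigma_G=\sum_{b\in G}\pi_s(b)\varphi(b)\varphi(b)^\top,\qquad \tau_G(x)=\varphi(x)^\top\Sigma_G^{\dagger}\varphi(x),$$

where $\dagger$ denotes the pseudoinverse.

The unweighted matrix $\sum_{b\in G}\varphi(b)\varphi(b)^\top$ has constant size and integer entries of size $T^{O(1)}$. The product of its nonzero eigenvalues is a positive integer. Hence there is $Q=T^{O(1)}$, $Q\geq1$, such that the nonzero eigenvalues of every $\Sigma_G$ lie in $[1/Q,Q]$. Set $K=4r\log(1+Q^2)$, so that

$$V(G)=\log\det(I+Q\Sigma_G)\in[0,K/4].$$

Start with $G=S$, and delete points with $\tau_G(x)>K/\pi_s(S)$ one at a time. The vector $\varphi(x)$ lies in the range of $\Sigma_G$. So a deletion multiplies the determinant by

$$1-\pi_s(x)\varphi(x)^\top(Q^{-1}I+\Sigma_G)^{-1}\varphi(x)\le1-\tfrac12\pi_s(x)\tau_G(x).$$

It therefore lowers $V$ by at least $K\pi_s(x)/(2\pi_s(S))$. The total deleted mass is at most $\pi_s(S)/2$.

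The survivors form a group on which $\tau_G\le K/\pi_s(G)$. Repeat with the deleted set in place of $S$. The remaining mass halves each time, so $O(\log T)$ repetitions suffice.

For $b,x$ in a group $G$, define $\iota(b)(x)=\pi_s(x)\varphi(b)^\top\Sigma_G^\dagger\varphi(x)$. It reproduces polynomials because $\varphi(b)^\top\Sigma_G^\dagger\Sigma_G=\varphi(b)^\top$. The second part of (2) follows from $\pi_s(b)\iota(b)(x)=\pi_s(x)\iota(x)(b)$ and reproduction of constants. The third is the Cauchy–Schwarz inequality. ∎

Call an action $a_s$ *$H$-flat* if, for every $\ell\le L$, the oscillation of $g_s$ on its level-$\ell$ cell is at most $C2^{-\ell/H}$. Put $\delta_s=C2^{-m\min(\beta_s,1)}$.

**Lemma 2 (Flat Actions).**

*(i) Some $H_s$-flat action has $g_s(a_s)\ge\max g_s-\delta_s$.*

*(ii) For every $u$ in the range of $g_s$, some $H_s^+$-flat action has $|g_s(a_s)-u|\le\delta_s$.*

*Proof.* Drop the index $s$, and put $\bar\beta=\min(\beta,2)$. The function $\tilde g=g\circ\omega$ has bounded $C^\beta$ norm on $\mathbb R^d$. It attains its global maximum and minimum in $[0,1)^d$, because $\omega$ maps this set onto $[0,1]^d$. Let $z^*$ be either extremum. If $\beta>1$, then $\nabla\tilde g(z^*)=0$, so

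$$\|\nabla\tilde g(z)\|\le C\|z-z^*\|^{\bar\beta-1}.$$

Consider an action of type $(i,e)$ within sup-distance $2^{1-i}$ of $z^*$. Its level-$\ell$ cell lies in a cube of side $2^{-j}$. Maximality in (1) gives

$$\ell-d<j+(d-1)\min(j,i)\le jd.\tag{7}$$

There are three cases.

- If $\beta\le1$, the oscillation on the cube is at most $C2^{-j\beta}\le C2^{-\ell/H}$.
- If $\beta>1$ and $j\le i$, the cube is within $3\cdot2^{-j}$ of $z^*$. The oscillation is at most $C2^{-j\bar\beta}\le C2^{-\ell/H}$.
- If $\beta>1$ and $j>i$, the cube is within $3\cdot2^{-i}$ of $z^*$. The oscillation is at most $C2^{-i\bar\beta-(j-i)}$. By (7), $\ell-d<id+(j-i)\le H^+(i\bar\beta+j-i)$, so this is at most $C2^{-\ell/H^+}$.

Every such action is therefore $H^+$-flat. If $i=m$ it is $H$-flat, since $j\le L\le m$ excludes the third case. Rounding a maximizer down to the grid of mesh $2^{-m}$ proves (i).

For (ii), let $z^i$ be $z^*$ rounded down to mesh $2^{-i}$, so that $z^0=0$. For $i=1,\dots,m$, walk from $z^{i-1}$ to $z^i$ one coordinate at a time, in steps of $2^{-m}$. While coordinate $e$ moves, the current point is an action of type $(i,e)$ within $2^{1-i}$ of $z^*$. Hence it is $H^+$-flat.

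Join the walks for a minimizer and a maximizer at $0$. Along the joined walk, $\tilde g$ changes by at most $\delta_s$ per step. Its end values are within $\delta_s$ of $\min g$ and $\max g$. Some value on the walk is thus within $\delta_s$ of $u$. ∎

**The target candidate.** For Theorem 1, choose each $a_s^\circ$ by Lemma 2(i). For Theorem 2, take a maximizer $x^*$ of $F$ and apply Lemma 2(ii) with $u=g_s(x_s^*)$. *In the latter case, read $H^+,D^+$ for $H,D$ in the rest of Appendix A.*

The objective is Hölder in the output of child $s$, with exponent $\kappa_s=\prod_v\min(\alpha_v,1)$, where $v$ runs over the ancestors of $s$. We claim that

$$\kappa_s\min(\beta_s,1)\ge\frac1{2D+1}.$$

If $\kappa_s=1$, this follows from $\beta_s\ge1/D$. Otherwise, let $v$ be the highest ancestor with $\alpha_v<1$. Then $D\ge H_v\ge H_s/\kappa_s$, and the claim follows from $H_s\min(\beta_s,1)\ge1/2$.

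Changing the output of child $s$ by $\delta_s$ therefore changes $F$ by at most $C/T$. Hence

$$F(a^\circ)\ge\max F-C/T.\tag{8}$$

In the setting of Theorem 1, $F$ is nondecreasing in each child's output. So (8) holds for all admissible combiners, and also

$$F(a_s^\circ,b_{-s})\ge F(b)-C/T\qquad\text{for all }s\text{ and }b\in A.\tag{9}$$

**Lemma 3 (Cancellations Multiply).** *Let $0\le j_s\le L$, and let $\mu_s$ be signed measures on $A_s$. Whenever $j_s\ge1$, suppose that $\mu_s$ annihilates polynomials and is supported on the level-$j_s$ cell of $a_s^\circ$. Then*

$$\Big|\Big\langle F,\bigotimes_s\mu_s\Big\rangle\Big|\lesssim2^{-\sum_sj_s/D}\prod_s\|\mu_s\|.$$

*Proof.* Normalize so that $\|\mu_s\|\le1$. For a node $w$, let $S_w$ be the set of leaves in its subtree, and define

$$\gamma_w=H_w/D,\qquad\theta_w=\prod_{s\in S_w}2^{-j_s/D},\qquad\Lambda_w\psi=\Big\langle\psi\circ g_w,\bigotimes_{s\in S_w}\mu_s\Big\rangle.$$

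We prove by induction up the tree that, for functions $\psi$ on $[-1,1]$,

$$|\Lambda_w\psi|\lesssim\theta_w\|\psi\|_{C^{\gamma_w}}.\tag{10}$$

The lemma is the case $\psi(u)=u$ at the root. In each step we may assume that $\psi$ has norm at most 1.

*Leaves.* The claim is trivial if $j_s=0$. Otherwise let $P$ be the Taylor polynomial of $\psi$ at $g_s(a_s^\circ)$, of degree $\lceil\gamma_s\rceil-1$. By flatness, on the cell,

$$|\psi\circ g_s-P\circ g_s|\le C2^{-j_s\gamma_s/H_s}=C\theta_s.$$

The function $P\circ g_s\circ\omega$ has bounded $C^{\beta_s}$ norm, and $\beta_s\ge d_s/D$. By (7), the cell lies in a cube of side at most $2\cdot2^{-j_s/d_s}$. On that cube the function is within $C\theta_s$ of a polynomial of degree at most $k_s$, which $\mu_s$ annihilates. This proves (10).

*Internal nodes.* Put $\gamma=\sum_{w\in\mathrm{in}(v)}\gamma_w$ and $\Psi=\psi\circ\phi_v$. By (6), $\gamma\le\alpha_v$. We first check that $\|\Psi\|_{C^\gamma}\le C$.

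- If $\alpha_v\ge1$, then $\gamma_v=\gamma$, and $\phi_v$ is bounded in $C^{\max(1,\gamma)}$.
- If $\alpha_v<1$, then $\gamma_v=\gamma/\alpha_v\le1$, and Hölder exponents multiply.

The subtrees of the inputs have disjoint leaves, so $\Lambda_v\psi=(\bigotimes_w\Lambda_w)\Psi$.

Extend $\Psi$ to the whole space. Fix a smooth compactly supported kernel with integral 1 and vanishing moments of orders $1,\dots,\lceil\gamma\rceil$. Let $\Psi^{(i)}$ be the convolution of $\Psi$ with this kernel at scale $2^{-i}$. Put $\Psi_0=\Psi^{(0)}$ and $\Psi_i=\Psi^{(i)}-\Psi^{(i-1)}$. Taylor's theorem gives, for every multi-index $\mathbf k$,

$$\|\Psi-\Psi^{(i)}\|_\infty\le C2^{-i\gamma},\qquad\|\partial^{\mathbf k}\Psi_i\|_\infty\le C_{\mathbf k}2^{i(|\mathbf k|-\gamma)}.$$

For smooth univariate $f$, the induction hypothesis and interpolation between consecutive derivatives give

$$|\Lambda_wf|\lesssim\theta_w2^{i\gamma_w}\max_{0\le k\le\lceil\gamma_w\rceil}2^{-ik}\|f^{(k)}\|_\infty.$$

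Each $\Lambda_w$ is a finite combination of point evaluations, so it commutes with derivatives in the other variables. Applying the last bound one variable at a time yields

$$\Big|\Big(\bigotimes_w\Lambda_w\Big)\Psi_i\Big|\lesssim\Big(\prod_w\theta_w2^{i\gamma_w}\Big)2^{-i\gamma}=\theta_v.$$

Sum over $0\le i\le I=\lceil nL/(D\gamma)\rceil=O(\log T)$. The functional has total variation at most 1, so the remainder $\Psi-\Psi^{(I)}$ contributes at most $C2^{-nL/D}\le C\theta_v$. This proves (10) at $v$. ∎

### A.3 Proof of Proposition 1

**Part (1): Conservation.** Averaging (4) over $a\sim\pi$ removes the conditioning. By (3),

$$\sum_a\pi(a)\nu_a^0=\mathbb E_{b\sim\pi}\,\delta_b=\pi.$$

Now fix $\boldsymbol\ell$ and $s$ with $\ell_s\le L$. For each level-$\ell_s$ group $G$,

$$\mathbb E[\rho_{\boldsymbol\ell^s}(b)\mid b_s\in G]=\pi_s(\cdot\mid G)\otimes M_G^-.\tag{11}$$

The second part of (2), summed over the subgroups of $G$, gives $\mathbb E[\iota'(a_s)\mid a_s\in G]=\pi_s(\cdot\mid G)$. Therefore

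$$\sum_a\pi(a)\zeta_a^{\boldsymbol\ell,s}=p_{\boldsymbol\ell^s}-p_{\boldsymbol\ell^{s-1}}.$$

This also holds when $\ell_s=L+1$, since both sides vanish. The sum over $s$ telescopes to $p_{\boldsymbol\ell}-\pi$. Averaging over $\boldsymbol\ell$ proves $\sum_a\pi(a)\nu_a=p$.

**Part (2): Optimism.** Let $|\boldsymbol\ell|>L$ and $b\in B_{\boldsymbol\ell}(a^\circ)$. If $j_s\ge1$, then $\ell_s-1\ge j_s$. Both $\iota_{s,\ell_s}(b_s)$ and $\iota_{s,\ell_s-1}(b_s)$ are then supported on the level-$j_s$ cell of $a_s^\circ$. Both reproduce polynomials at $b_s$, so their difference annihilates polynomials.

Each factor of $\mu_{\boldsymbol\ell}(b)$ has norm at most $2K$. Lemma 3 gives

$$|\langle F,\mu_{\boldsymbol\ell}(b)\rangle|\lesssim2^{-(L-n)/D}\le C\varepsilon.$$

This includes the case $b=a^\circ$. Comparing (3) with (4), and using $|\mathcal L|\lesssim1$, we obtain

$$|\langle F,\nu_{a^\circ}^0\rangle-F(a^\circ)|\lesssim\varepsilon.$$

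Together with (8), this proves the claim for $\nu^0$.

For $\nu$, apply Lemma 3 with $j_s=L$ and $\mu_s=\iota'(a_s^\circ)-\delta_{a_s^\circ}$, taking point masses at level 0 for the other children. Average these point masses over $M_G^-$ to get

$$\langle F,\iota'(a_s^\circ)\otimes M_G^-\rangle\ge\langle F,\delta_{a_s^\circ}\otimes M_G^-\rangle-\tilde O(\varepsilon)\ge\langle F,M_G\rangle-\tilde O(\varepsilon).$$

The last step integrates (9) against $M_G$. Thus $\langle F,\zeta_{a^\circ}^{\boldsymbol\ell,s}\rangle\ge-\tilde O(\varepsilon)$, and (5) gives the claim.

**Part (3): Variance.** Call a family $(\sigma_a)_{a\in A}$ of signed measures *cheap* if there is a partition of $A$ into $\tilde O(2^L)$ blocks such that

$$\|\sigma_a\|\lesssim1,\qquad|\sigma_a|\lesssim\frac{p}{\pi(\text{block of }a)}.$$

The sum $\sum_a\pi(a)/\pi(\text{block of }a)$ is the number of blocks. So it suffices to write $\nu^0$ and $\nu$ as sums of $\tilde O(1)$ cheap families. We use two bounds, valid for every $\boldsymbol\ell$ and nonempty $U\subseteq A$:

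$$\Big|\bigotimes_s\iota_{s,\ell_s}(b_s)\Big|\le K^n\rho_{\boldsymbol\ell}(b),\qquad\mathbb E[\rho_{\boldsymbol\ell}(b)\mid b\in U]\le\frac{|\mathcal L|\,p}{\pi(U)}.\tag{12}$$

Expand each $\mu_{\boldsymbol\ell}$ into at most $2^n$ signed products $\bigotimes_s\iota_{s,\ell_s'}$ with $\boldsymbol\ell'\le\boldsymbol\ell$. Each has norm at most $K^n$. There are four kinds of terms.

- *Coarse terms of (4).* Here $|\boldsymbol\ell'|\le L$. Partition $A$ into products of level-$\ell_s'$ groups. There are $\tilde O(2^L)$ blocks, and $\rho_{\boldsymbol\ell'}(\cdot)$ is constant on each. By (12) the family is cheap.
- *Fine terms of (4).* Partition $A$ into the boxes $B_{\boldsymbol\ell}(a)$. There are $\tilde O(2^L)$ of them because $\sum_sj_s\le L$. Again (12) applies.
- *The term $M_G$ of (5).* It is a probability measure, and $M_G\lesssim p/\pi_s(G)$ by (12). Partition $A$ according to the group of $a_s$.
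- *The term $\iota'(a_s)\otimes M_G^-$ of (5).* Its norm is at most $K$. If $G'$ is the subgroup of $a_s$, then (2), (11) and (12) give
$$|\iota'(a_s)\otimes M_G^-|\le K\frac{\pi_s(G)}{\pi_s(G')}\,\pi_s(\cdot\mid G)\otimes M_G^-\lesssim\frac p{\pi_s(G')}.$$
Each level-$L$ cell lies in one level-$\ell_s$ cell, so it meets $O(\log T)$ groups and contains $O(\log^2T)$ subgroups. Partition $A$ according to the subgroup of $a_s$.

All four kinds are cheap. ∎

### A.4 Bounding the Cumulative Regret

Let $\mathbb E_t$ condition on the past and on $F_t$, and let $p_t$ be the query law in round $t$. Unrolling the update and using $q_{T+1}(a^\circ)\le1$ and $q_t\le\pi_t/(1-1/T)$ gives

$$\eta\sum_t\hat y_t(a^\circ)\le\log|A|+2+\sum_t\log\sum_a\pi_t(a)e^{\eta\hat y_t(a)}.\tag{13}$$

Suppose $\eta W_a\le1$. Then $|\eta\hat y_t(a)|\le|y_t|$. We have $e^z\le1+z+z^2e^{|z|}$, and sub-Gaussianity gives $\mathbb E_t[y_t^2e^{|y_t|}\mid x_t]\le C$. Hence

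$$\mathbb E_te^{\eta\hat y_t(a)}\le1+\eta\langle F_t,\nu_a\rangle+C\eta^2W_a\|\nu_a\|.$$

Suppose instead that $\eta W_a>1$. Then

$$e^{\eta\hat y_t(a)}\le1+2\eta\le1+\eta\langle F_t,\nu_a\rangle+\eta^2W_a(2+\|\nu_a\|).$$

Average over $a\sim\pi_t$, and use $\log z\le z-1$ with parts 1 and 3 of Proposition 1:

$$\mathbb E_t\log\sum_a\pi_t(a)e^{\eta\hat y_t(a)}\le\eta\langle F_t,p_t\rangle+\tilde O(\eta^22^L).$$

Part 2 gives $\mathbb E_t\hat y_t(a^\circ)\ge\max F_t-\tilde O(\varepsilon)$. This remains true when the credit is replaced by 1. Taking expectations in (13),

$$R_T\lesssim\frac1\eta+\eta2^LT+\varepsilon T\lesssim T^{\frac{D+1}{D+2}}.$$

For CCF$^0$, the same calculation has $\pi_t$ in place of $p_t$. It bounds $\mathbb E\sum_t(\max F-\langle F,\pi_t\rangle)=Tr_T$, which proves the upper bound of Theorem 2.

Finally, for CCF with a fixed objective, $\pi_t\le|\mathcal L|p_t$ and $\max F-F\ge0$. Thus $r_T\le|\mathcal L|R_T/T$, which completes the upper bounds of Theorem 1. ∎

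## B Lower Bounds

Fix a smooth bump $\psi$ with values in $[0,1]$, support in the unit ball and $\psi(0)=1$. Fix a smooth nondecreasing $\chi$ that equals 0 on $(-\infty,-1]$ and 1 on $[0,\infty)$. We take $c_0$ small enough, and $C_0$ large enough, that the functions below satisfy Assumption 1.

**Lemma 4 (Disjoint Peaks).** *For every node $w$ and all small $h>0$, its subtree has at least $ch^{-H_w}$ instances satisfying Assumptions 1 and 2, with $\max g_w=0$ and pairwise disjoint sets $\{g_w>-h\}$. These instances share the same combiners.*

*Proof.* For a leaf with $\beta_s\le2$, put $\lambda=C_0h^{1/\beta_s}$ and

$$g_s(x)=h\big(\psi((x-z)/\lambda)-1\big),$$

with $z$ in a grid of spacing $3\lambda$ in the cube. The Hölder norm is at most $Ch\lambda^{-\beta_s}\le B$. For a leaf with $\beta_s>2$, take $g_s(x)=-c_0\|x-z\|^2$, with $z$ in a grid of spacing $3\sqrt{h/c_0}$. Both grids have at least $ch^{-H_s}$ points.

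At an internal node take

$$\phi_v(u)=c_0\sum_wu_w\quad\text{if }\alpha_v\ge1,\qquad\phi_v(u)=-c_0\sum_w\max(-u_w,0)^{\alpha_v}\quad\text{if }\alpha_v<1.$$

Use all combinations of the inputs' instances at height $h'=(h/c_0)^{1/\min(\alpha_v,1)}$. The inputs are nonpositive, so $g_v>-h$ forces $g_w>-h'$ for every input $w$. This gives disjointness, and there are at least $c\prod_w(h')^{-H_w}\ge ch^{-H_v}$ combinations. ∎

**Lemma 5 (Hidden Rewards).** *For all small $\delta>0$, there are $N\ge c\delta^{-D}$ objectives $F_i\ge0$ satisfying Assumptions 1 and 2, with common combiners, with $\max F_i=\delta$, and with pairwise disjoint sets $U_i=\{F_i>0\}$.*

*In either case of Theorem 2, one can take $N\ge c\delta^{-D^+}$ if the combiners need be neither monotone nor common.*

*Proof.* Choose a node attaining the maximum in (6). Outside its subtree, set the children to zero and let each combiner be $c_0$ times the sum of its inputs. Then $F$ is a fixed positive multiple of the node's output.

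If the node is a leaf, use $g_s(x)=h\psi((x-z)/\lambda)$ with $\lambda=C_0h^{1/\beta_s}$ and the grid of spacing $3\lambda$. This gives at least $ch^{-d_s/\beta_s}$ objectives, with $\delta$ proportional to $h$.

If it is an internal node $v$, give its inputs the instances of Lemma 4, and take

$$\phi_v(u)=c_0h^{\alpha_v}\chi\Big(\sum_wu_w/h\Big).$$

The output is positive only where every input exceeds $-h$. This gives at least $ch^{-\sum_wH_w}$ objectives, with $\delta$ proportional to $h^{\alpha_v}$. In both cases $N\ge c\delta^{-D}$.

For the second statement, there is nothing to prove if $D^+=D$. That covers the case where every child has $d_s\ge2$ or $\beta_s\le1$. Otherwise there is a single combiner, of smoothness $\alpha$, and $D^+=\sum_sH_s^+/\alpha$.

Let $S=\{s:H_s<1\}$. These children are one-dimensional, and we set $g_s(x)=c_0x$ for them. The other children come from Lemma 4. Take

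$$\phi(u)=c_0h^\alpha\,\chi\Big(\sum_{s\notin S}u_s/h\Big)\prod_{s\in S}\psi\big((u_s-z_s)/h\big),$$

with each $z_s$ in a grid of spacing $3h$ in $[0,c_0]$. This gives at least $ch^{-\sum_sH_s^+}$ objectives of height $c_0h^\alpha$, with disjoint sets $U_i$. ∎

**Proof of the lower bounds in Theorems 1 and 2.** Take $\delta=c_1T^{-1/(D+2)}$ in Lemma 5, with $c_1$ small enough that $N\ge8$ and $\delta^2T/N\le1/8$. Let $\mathbb P_i$ be the law of the interaction under $F_i$, and let $\mathbb P_0$ be its law when the observations are pure noise. Let $T_i$ count the queries in $U_i$.

The $U_i$ are disjoint, so some $i$ satisfies

$$\mathbb E_0T_i/T+\mathbb P_0(\hat x\in U_i)\le2/N.$$

For this $i$, the chain rule gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\tfrac12\delta^2\,\mathbb E_0T_i\le\tfrac18.$$

By Pinsker's inequality, $\mathbb P_i(\hat x\in U_i)\le\frac14+\frac14$. Hence $r_T\ge\delta/2$ under $F_i$.

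Applying this to the recommendation of a uniformly chosen past query gives $R_T\ge\delta T/2$. The combiners are common to the family, so revealing them changes nothing. The same argument with $D^+$ proves the lower bound of Theorem 2. ∎

## C Proof of Corollary 1

Since $\alpha\ge1$, each $H_v$ is the sum of the weights of the leaves below $v$. The second maximum in (6) is attained at the root and equals $nd/(\alpha\min(\beta,2))$. This gives the formula and the threshold.

On the cube, the Matérn-$\beta$ space is the $L^2$ Sobolev space of order $\beta+d/2$, with an equivalent norm [24]. For non-integer $\beta$ it embeds in $C^\beta$, so the upper bounds apply.

For the lower bounds, the children of Appendix B are built from small polynomials and the bumps $h\psi((x-z)/\lambda)$. These bumps have Sobolev norm at most $Ch\lambda^{-\beta}=CC_0^{-\beta}$. For suitable $c_0$ and $C_0$ and small $h$, all these children lie in the prescribed ball. ∎
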